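# A theory for what the Forward Forward algorithm can learn, and what sparsity costs it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-forward (FF) algorithm (Hinton, 2022) trains each layer on its own goodness and tends to produce sparse activations (Tosato et al., 2023; Yang, 2023). We ask whether it can learn what backpropagation learns when both may choose their initial weights, and how sparsity affects the answer. Let $d$ be the input dimension.

- Theorem 1: FF emulates every polynomial-time learning algorithm, with no backward signal.
- Theorem 2: A size overhead is unavoidable. Backpropagation solves one task in $R$ steps with depth 7 and width $O(d)$, while FF needs depth at least $R$, even at nearly quadratic width.
- Theorem 3: There is a sharp sparsity threshold. On a second task, FF succeeds with $d+2$ active first-layer neurons. With $d-2$ it stays near chance at every depth, even given exponential width and time. Backpropagation solves this task in one step with fewer neurons than that.

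The lower bounds concern noisy gradients. They hold for every initialization and optimizer, and use no complexity assumption.

## 1 Definition

### 1.1 Network

An example is a pair $(x,y)\in\mathbb R^d\times\{\pm1\}$. A fully connected network of depth $L$ receives $x$ and a candidate label $a\in\{\pm1\}$, and computes

$$z_0=(1,a,x),\qquad h_\ell=\mathrm{ReLU}(W_\ell z_{\ell-1}),\qquad z_\ell=h_\ell/\|h_\ell\|,\qquad \ell=1,\dots,L.$$

Norms are Euclidean, $0/0=0$, and $\mathrm{ReLU}'(0)=0$. We write $h[j]$ for entry $j$ of $h$.

### 1.2 Goodness

Layer $\ell$ has goodness $G_\ell(x,a)=\|h_\ell\|^2$. The prediction $\hat y(x)$ is the label $a$ with the larger $G_L(x,a)$, with ties going to $+1$. The error is $\mathbb P(\hat y(x)\ne y)$.

### 1.3 Sparsity

We measure sparsity by counting the active neurons of the first layer:

$$N(x)=\#\{j:\ h_1(x,+1)[j]>0\ \text{ or }\ h_1(x,-1)[j]>0\}.$$

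### 1.4 Forward forward algorithm and backpropagation

Positive data carry the true label and negative data the wrong one. With $\mathrm{sp}(s)=\ln(1+e^s)$ and a threshold $\theta>0$, the loss of layer $\ell$ is

$$\mathcal L_\ell=\mathbb E\big[\mathrm{sp}(\theta-G_\ell(x,y))+\mathrm{sp}(G_\ell(x,-y)-\theta)\big].$$

The two algorithms update all layers simultaneously:

$$\text{FF:}\ \ W_\ell\leftarrow W_\ell-\eta(\nabla_{W_\ell}\mathcal L_\ell+\xi_\ell),\qquad \text{backpropagation:}\ \ W_\ell\leftarrow W_\ell-\eta(\nabla_{W_\ell}\mathcal L_L+\xi_\ell).\tag{1}$$

The gradient errors $\xi_\ell$ have *size* $\rho$ if their entries lie in $[-\rho,\rho]$. They may be adversarial.

Our lower bounds cover more general procedures. In an *FF run*, each layer receives at each step $\nabla_{W_\ell}\mathcal L_\ell$ plus independent $\mathcal N(0,\sigma^2)$ noise in every entry. The new $W_\ell$ is any function of the initial weights, of independent randomness, and of the noisy gradients received so far by layers $1,\dots,\ell$. This includes momentum, Adam, weight decay and training one layer at a time. The run has *budget* $M\ge d+2$ if the number of steps, the widths, the norms of all weight rows and $1/\sigma$ are at most $M$. The budget does not limit depth.

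### 1.5 Learners

A learner of size $K\ge d$ reads $x\in[-K,K]^d$ through at most $K$ bits $\mathbf 1[x_i>b]$ with $|b|\le K$. A distribution is *regular* if $\mathbb P(|x_i-b|\le r)\le Kr$ for these thresholds and all $r>0$. Every distribution on $\{\pm1\}^d$ is regular for $b=0$.

- A *PAC learner* receives at most $K$ independent examples.
- A *statistical query (SQ) learner* asks $K$ adaptive Boolean queries $\phi(x,y)$. Each answer is a multiple of $1/K$ within $1/K$ of $\mathbb E\phi$. Its error is measured against the worst valid answers.

Queries and hypotheses are computed by Boolean circuits of size $K$, which may use a random seed and the information received so far.

## 2 Results

**Assumptions:**

1. The threshold $\theta$ is fixed, $d$ is large, and $0<\epsilon<1/2$. The constants $c,C>0$ depend only on $\theta$.
2. The architecture, initial weights and update rule may depend on the family of tasks, but not on its hidden member. This is the convention of Abbe et al. (2021).
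3. Positive results use the plain updates (1), with one learning rate and every weight trained.

The first theorem shows that the missing backward pass costs at most a polynomial factor.

**Theorem 1.** *For every learner of size $K$ there are a network with $d+2$ first-layer neurons, a distribution of initial weights, and $\eta,\rho>0$ with the following properties. The depth, widths, weights, $1/\eta$ and $1/\rho$ are polynomial in $K$. On every regular distribution, after $K$ FF steps with errors of size $\rho$, the expected error exceeds the learner's by at most $1/K$. Here:*

*(a) for an SQ learner, FF uses population gradients;*

*(b) for a PAC learner, FF uses the gradient on one fresh example per step.*

A polynomial-time run of backpropagation on Boolean inputs is itself a PAC learner, so FF can match it. The emulation spends new layers on every step of the learner. The next theorem shows that, below nearly quadratic width, this can be necessary.

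**The chain task.** Let $d=2k$, and let $x=(u,u')$ be uniform on $\{0,1\}^k\times\{0,1\}^k$. Put $\tilde u=2u-1$, $\tilde u'=2u'-1$ and $\chi_V(x)=(-1)^{u^\top Vu'}$. Set $V_0=0$, and let the hidden keys $V_1,\dots,V_R$ be independent and uniform in $\{0,1\}^{k\times k}$. The label has conditional mean

$$F(x)=(1-\epsilon)\chi_{V_R}(x)+\frac{\epsilon}{R}\sum_{r=1}^R\chi_{V_{r-1}}(x)\,\frac{\tilde u^\top(V_r-V_{r-1})\tilde u'}{k^2}.\tag{2}$$

Thus $y=\chi_{V_R}(x)$ with probability at least $1-\epsilon$. The label noise reveals each key to anyone who knows the previous one.

**Theorem 2.** *Consider the chain task with $\max(R,1/\epsilon)\le M\le 2^{cd}$.*

*(a) There is a network of depth 7 and width $O(d)$ on which $R$ backpropagation steps reach error at most $\epsilon$, with probability at least $1-2^{-d}$ over the keys. Gradient errors of size 1 are allowed, and the weights and $1/\eta$ are polynomial in $d,R,1/\epsilon$.*

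*(b) Every FF run with budget $M$, depth less than $R$ and width at most $cd^2/\log_2M$ has expected error at least $\frac12-\epsilon$.*

For example, take $R=d^{10}$ and fix $\epsilon$. An FF network of width $d^{3/2}$ and depth $d^{10}-1$ stays near chance for $e^{\Omega(\sqrt d)}$ steps, although a narrower network of depth 7 is trainable in polynomial time.

By Theorem 1, a large enough polynomial network removes this obstacle. The obstacle created by a sparse first layer survives even exponential size.

**The phase task.** Let $x=(\bar x,x_d)$ be a standard Gaussian vector conditioned on $[-d,d]^d$. The hidden vector $v$ is uniform on the sphere of radius $\lambda=(16/\epsilon)^4d^6$ in $\mathbb R^{d-1}$. Put

$$Q(x)=\tfrac12\sum_{i\le m}x_i^2,\qquad \varphi_v(x)=Q(x)+x_d\,v\cdot\bar x,\qquad y=\operatorname{sign}\cos\varphi_v(x).$$

**Theorem 3.** *Consider the phase task with $C\log(d/\epsilon)\le m\le d-6$.*

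*(a) There is a network of depth 5 with $m+4$ first-layer neurons on which one backpropagation step, with gradient errors of size 1, reaches error at most $\epsilon$ for every $v$.*

*(b) Every FF run of any depth with budget $M\le2^{m/30}$ has expected error at least*

$$\tfrac12-\tfrac12\,\mathbb P\big(N(x)\ge d-1\big)-\epsilon,$$

*where $N$ is evaluated at the final weights. This remains true if the upper layers are replaced by the best function of $h_1(x,\pm1)$, chosen with knowledge of $v$ and $W_1$.*

*(c) FF with $d+2$ first-layer neurons reaches expected error at most $\epsilon$ for every $v$, with gradient errors of inverse-polynomial size.*

*In (a) and (c), the network size, weights, $1/\eta$ and number of steps are polynomial in $d/\epsilon$.*

For $m=\lfloor d/2\rfloor$ the budget in (b) is $2^{\Omega(d)}$. The network in (a) always has $N\le d-2$, so FF fails on that architecture from every initialization within the budget. For $m=\lceil\log^2d\rceil$ and fixed $\epsilon$, backpropagation needs only polylogarithmically many first-layer neurons, while polynomial-time FF needs at least $d-1$ active ones on most inputs to reach small error.

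## 3 Discussion

The theorems have the following consequences.

- The separations hold within one noise model. The positive results tolerate gradient errors, so they hold with high probability under inverse-polynomial Gaussian noise and polynomial minibatches. The lower bounds also extend to large minibatches (see Lemma 1).
- Yang (2023) gives conditions for one FF step to increase sparsity, using the linear loss $\mathbb E[G(x,-y)-G(x,y)]$. Theorem 2 and Theorem 3(a,b) also hold for that loss, with a factor 2 in the gradient formulas. Theorem 1 and Theorem 3(c) use the logistic loss.
- The threshold concerns the number of active neurons, and not the $\ell_1/\ell_2$ measure used by Yang (2023). The networks of Theorem 1 are almost maximally sparse in that measure, because one neuron dominates each layer.

The closest earlier work is as follows.

- Abbe and Sandon (2020) and Abbe et al. (2021) prove polynomial-time universality for end-to-end gradient descent. We borrow their plan of combining circuits with memory weights, and the comparison with a noisy reference run. Lindsey and Litwin-Kumar (2020) obtain universality for local rules that have a feedback pathway. Theorem 1 uses no feedback, and its circuit survives although its own gates are being trained.
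- Wu, Liu and Chen (2026) analyze FF convergence near initialization, and kernel contraction under i.i.d. weights. Allen-Zhu and Li (2023) study how upper layers correct lower features. Dandi et al. (2026) separate forward and backward-coupled spectral surrogates in feature recovery. Barak et al. (2022, Appendix C.7) give a polynomial network whose layerwise gradient vanishes, with end-to-end success shown experimentally. Theorems 2 and 3 prove both sides of a separation in test error, and let FF choose its own initialization and a much larger network.
- Wang et al. (2021) observe that local training discards useful information. Puthawala et al. (2022) show that a ReLU layer is injective only if its active rows span the input space. Lemma 5 gives a quantitative statement that does not depend on width.
- Among the tools, the loss splitting in Lemma 1 appears in Patrini et al. (2016), and Lemma 3 is a Johnson-type list-decoding bound. Oscillating functions of a quadratic form come from depth separation (Eldan and Shamir, 2016; Daniely, 2017). Lemma 5 uses the sampling argument of Clarkson and Shor (1989).

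Several questions remain open.

- The positive results use constructed initial weights and a prescribed number of steps. We do not show that backpropagation solves either task from a Gaussian initialization.
- The lower bounds need gradient noise, although it may be exponentially small.
- Theorem 2 stops at width $d^2/\log M$, and Theorem 3 concerns only the first layer. Both tasks are synthetic, and we make no claim about image data.

## 4 Proof

**Comparison with a reference run**

Both lower bounds use the fact that the label enters the FF gradient linearly. Since $\mathrm{sp}(s)=s/2+\ln(2\cosh(s/2))$,

$$\mathcal L_\ell=\mathbb E\sum_{a=\pm1}\ln\Big(2\cosh\frac{G_\ell(x,a)-\theta}2\Big)-\frac12\,\mathbb E\Big[y\sum_{a=\pm1}aG_\ell(x,a)\Big].$$

With $F(x)=\mathbb E[y\mid x]$, this gives

$$\frac{\partial\mathcal L_\ell}{\partial W_\ell[j,i]}=A_{\ell ji}-\mathbb E_x[F\phi_{\ell ji}],\qquad \phi_{\ell ji}(x)=\sum_a a\,h_\ell(x,a)[j]\,z_{\ell-1}(x,a)[i].\tag{3}$$

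The term $A_{\ell ji}$ depends only on the law of $x$ and on $W_1,\dots,W_\ell$. Given functions $F_1,\dots,F_L$, the *reference run* is the same procedure with $F_\ell$ replacing $F$ in the gradient (3) of layer $\ell$.

**Lemma 1.** *The joint laws of the hidden task and the weights, in the true and reference runs, have total variation distance at most*

$$\frac1{2\sigma}\Big(\sum_{t,\ell,j,i}\mathbb E_{\rm ref}\big(\mathbb E_x[(F-F_\ell)\phi^t_{\ell ji}]\big)^2\Big)^{1/2},$$

*where $\phi^t_{\ell ji}$ is evaluated at the weights of step $t$.*

*Proof.* Given the task and the history, the next noisy gradients in the two runs are Gaussian with covariance $\sigma^2I$. Their means differ by the displayed correlations. By the chain rule, $\mathrm{KL}(\text{reference}\,\|\,\text{true})$ is the displayed sum divided by $2\sigma^2$. Apply Pinsker's inequality. ∎

If the true run uses fresh minibatches, convexity of KL shows that it suffices to add the sampling variance to each summand. That variance is $O(M^3)$ divided by the batch size. Both lower bounds therefore persist for batches of size at least $(M/\epsilon)^C$.

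**Backpropagation on one block of weights**

Take a ReLU network with at least two layers, no normalization, and a constant neuron of value 1 in every layer. Let $f(x,a)$ be a linear function of its last layer, with $|f|\le2$. For $0<\mu\le1/4$, append the layer $(1+\mu f,1)$ and then one neuron with weights $(\sqrt{2\theta},0)$. Use these weights in the normalized network of Section 1.1.

A *block* is either the row of one first-layer neuron, or all weights from a set $J$ of first-layer neurons to a set $I$ of second-layer neurons.

**Lemma 2.** *The goodness $G_L$ is an increasing function of $f$ with slope $\theta\mu(1+O(\mu))$. For each weight $w$ of a block,*

$$-\frac{\partial\mathcal L_L}{\partial w}=\theta\mu\Big(\frac12\,\mathbb E\Big[y\sum_aa\,\partial_wf(x,a)\Big]+O(\mu\sup|\partial_wf|)\Big).\tag{4}$$

*Moreover, given $\eta_0>0$ and $\Gamma\ge1$, the weights can be rescaled without changing $G_L$ so that the following holds. In the original coordinates, a backpropagation step with $\eta=\eta_0/\Gamma^4$ and errors of size 1 is a gradient step of rate $\eta_0$ on the block, up to $\eta_0/\Gamma^2$ per entry. Any other weight $w'$ moves by at most $\eta_0(1+|\partial_{w'}\mathcal L_L|)/\Gamma^2$.*

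*Proof.* Let $\tilde h_\ell$ be the activations without normalization. By homogeneity,

$$G_L=\frac{\|\tilde h_L\|^2}{\|\tilde h_{L-1}\|^2}=\frac{2\theta(1+\mu f)^2}{1+(1+\mu f)^2}.$$

This gives the slope and $G_L=\theta+O(\mu)$. Both derivatives of $\mathrm{sp}$ in the loss are then $\frac12+O(\mu)$, which proves (4).

Multiplying a neuron's incoming weights by $\kappa>0$ and its outgoing weights by $1/\kappa$ leaves the later $\tilde h_\ell$ unchanged. For a single row use $\kappa=\Gamma^{-2}$. Otherwise use $\kappa=\Gamma$ on $J$ and $\kappa=\Gamma^{-1}$ on $I$. Each weight is thereby divided by a factor $s$, with $s=\Gamma^2$ in the block and $s\le\Gamma$ elsewhere. In the original coordinates it moves by $-\eta s^2\partial\mathcal L_L-\eta s\xi$. ∎

### 4.1 Proof of Theorem 1

We may take $K$ large. Let $\mathcal D_t$ be the distribution used at step $t=0,\dots,K-1$. It is the data distribution in (a) and a point mass in (b). It suffices to emulate a learner that asks at most $K+1$ Boolean queries about $\mathcal D_t$ at step $t$, with tolerance $1/K$. In (b), these queries are the bits of the example.

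Put $\gamma=K^{-12}$. Call $x$ *clear* if $|x_i-b|>\gamma$ for all the learner's thresholds. Each $\mathcal D_t$ gives unclear inputs mass at most $K^2\gamma$. In (b) this holds outside an event of probability $K^3\gamma$, which we set aside.

We take $\rho=\eta^2$ and choose $\eta=K^{-C}$ last. In this proof, $o(1)$ denotes a quantity bounded by $\eta\,\mathrm{poly}(K)$, uniformly over inputs and $t\le K$, where the polynomial does not depend on $\eta$.

**Initial weights:**

Each layer $\ell<L$ has a *level* $g_\ell\in\{\theta,\theta+\ln3\}$ and an *anchor* neuron, numbered 0, with row $\sqrt{g_\ell}\,(1,0,\dots,0)$. Any other neuron $j$ has row $\sqrt{g_\ell}\,(\eta b_j,U_j)$, or $\sqrt{g_1}\,(\eta b_j,\eta U_j)$ if $\ell=1$. Define its *value* as $p_\ell[j]=h_\ell[j]/(\eta h_\ell[0])$, and put $p_0=(a,x)$.

Let $\Delta_j$ be the total change of row $j$ so far, and let $\zeta=z_{\ell-1}/z_{\ell-1}[0]$. While the anchors are active,

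$$p_\ell[j]=\frac{\mathrm{ReLU}(b_j+U_j\cdot p_{\ell-1}+\beta_j)}{1+\beta_0},\qquad \beta_j=\frac{\Delta_j\cdot\zeta}{\eta\sqrt{g_\ell}},\qquad\beta_0=\frac{\Delta_0\cdot\zeta}{\sqrt{g_\ell}}.\tag{5}$$

So we can specify each neuron by its initial value as a function of values $p,q$ in the preceding layer. The first layer consists of its anchor, $a+2$, and the $d$ values $x_i+K+1$. Later layers use four kinds of neuron:

- a *comparator* $\mathrm{ReLU}(\pm2(p-b)/\gamma)$, where $p$ is a first-layer neuron or a reader, and $b=O(K)$;
- a *NOR gate* $\mathrm{ReLU}(1-2\sum_ip_i)$;
- a *cell* $\mathrm{ReLU}(q+2\eta(K+1))$, where $q$ is a NOR gate called its *driver*;
- a *reader* $\mathrm{ReLU}(2(K+1)-p/(2\eta))$, where $p$ is a cell.

The number of neurons will be polynomial in $K$ and independent of $\eta$.

**Weight update:**

Let the superscripts $\pm$ denote the passes with $a=\pm y$. One step changes row $j$ by

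$$2\eta\,\mathbb E_{\mathcal D_t}\big[\mathrm{sp}'(\theta-G_\ell^+)\,h_\ell^+[j]\,z_{\ell-1}^+-\mathrm{sp}'(G_\ell^--\theta)\,h_\ell^-[j]\,z_{\ell-1}^-\big]-\eta\xi_j.\tag{6}$$

We claim that on all inputs, clear or not, every $\beta_j$ and $\beta_0$ is $o(1)$ and every value is $O(K/\gamma)$.

Use induction on time and, at each time, on the layer. The bounds at earlier times give $h_\ell[0]=O(1)$ and $h_\ell[j]\le\eta\,\mathrm{poly}(K)$. By (6), $\|\Delta_0\|\le\eta\,\mathrm{poly}(K)$ and $\|\Delta_j\|\le\eta^2\mathrm{poly}(K)$. The bound for the preceding layer gives $\|\zeta\|\le\mathrm{poly}(K)$, so the $\beta$'s are $o(1)$. Values are nonnegative, so (5) bounds gates and cells by $1+o(1)$, first-layer neurons and readers by $O(K)$, and comparators by $O(K/\gamma)$. This proves the claim.

It follows that $G_\ell=g_\ell+o(1)$ and $z_\ell=(1,0,\dots,0)+o(1)$ for $1\le\ell<L$.

**Boolean circuits:**

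Encode false by a value of exactly 0, and true by a value of at least $3/4$. If $|p-b|\ge\gamma/2$, a pair of comparators encodes $\mathbf 1[p>b]$ and its negation. On encoded bits, a NOR gate outputs exactly 0 or $1+o(1)$, so errors do not accumulate with depth.

Keeping each bit together with its negation, layers of NOR gates can carry bits forward and evaluate any circuit with polynomial overhead. On clear inputs, the label $a$ and the learner's input bits are available in this form. The seed is wired in through constant gates.

**Memory:**

Below we give every driver an intended Boolean value $q_s(x,a)$ at each step $s$. For a cell in layer $\ell$, put $\kappa=\mathrm{sp}'(\theta-g_\ell)\in\{\frac12,\frac14\}$ and define its *count*

$$c^t=\sum_{s<t}\mathbb E_{\mathcal D_s}\big[\kappa\,q_s(x,y)-(1-\kappa)\,q_s(x,-y)\big]\in[-K,K].$$

Suppose that before step $t$ the driver has carried its intended value on clear inputs. Then the cell's value was $q_s+o(1)$ on clear inputs and at most 2 elsewhere. In (6), the factors $\mathrm{sp}'$ are $\kappa+o(1)$ and $1-\kappa+o(1)$. Also $h_\ell[j]=\eta\sqrt{g_\ell}\,(p_\ell[j]+o(1))$, and $z_{\ell-1}\cdot\zeta=1+o(1)$ for any two inputs and times. Hence, on every input,

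$$\beta_j=2\eta\big(c^t+O(K^3\gamma)+o(1)\big).$$

If the driver is currently false, it is exactly zero, and (5) shows that the reader has value

$$K+1-c^t+O(K^{-9}).\tag{7}$$

If the driver is true, the reader has value 0.

Put $\delta=1/(20K)$, and draw an independent uniform shift $\omega\in[0,1]$ for each cell. Compare its reader with the thresholds $K+1-(i+\omega)\delta$, for integers $|i|\le K/\delta+1$. Suppose $c^t$ is at distance at least $K^{-7}$ from the grid $(\mathbb Z+\omega)\delta$. Then these comparators encode bits, whether the driver is true or false. If it is false, the bits determine the *reading* $\delta\lceil c^t/\delta-\omega\rceil$, which is within $\delta$ of $c^t$.

**Clock:**

For each $e\in\{\pm1\}$ use two cells with intended driver $\mathbf 1[a=e]$, one in a layer of each level. Each step adds $\kappa-\mathbb P_{\mathcal D_s}(y=-e)$ to such a count. After $t$ steps the two counts therefore differ by exactly $t/4$, whatever the data.

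On a pass with label $a$, the cells with $e=-a$ have false drivers. Since $2\delta<1/8$, a circuit recovers $t$ from their readings.

**Queries:**

For each query $\phi$ of step $t$ use two cells, one of each level. Place them above the clock and the cells of earlier steps. Their intended driver is $\phi(x,a)$ at step $t$, and 0 at all other steps. A circuit computes it from the clock, the input bits and the earlier answers.

Write $\alpha=\mathbb E_{\mathcal D_t}\phi(x,y)$ and $\alpha'=\mathbb E_{\mathcal D_t}\phi(x,-y)$. After step $t$, the counts stay at

$$c_1=(\alpha-\alpha')/2,\qquad c_2=(\alpha-3\alpha')/4,$$

so $3c_1-2c_2=\alpha$. The same combination of the readings, rounded to a multiple of $1/K$, is within $5\delta+1/(2K)<1/K$ of $\alpha$. We take it as the answer.

**Final step**

The intended drivers, counts and answers are defined recursively, without reference to the actual weights, and the answers are always valid. A cell's count does not depend on its own shift. There are $O(K^2)$ cells and $K+1$ times. So with probability $1-O(K^{-3})$, every count stays at distance at least $K^{-7}$ from its grid.

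On this event, use induction on $t$. If the drivers were correct on clear inputs before step $t$, then (7) holds at step $t$. Going up the layers on a clear input, all comparators and gates encode bits, the clock shows $t$, and the earlier answers are read correctly. Thus the drivers are correct at step $t$.

At time $K$, a last circuit evaluates the learner's hypothesis at $x$, and one gate tests whether it equals $a$. Layer $L$ is a single neuron with weight $1/\eta$ on that gate. By induction in (6), its activation stays bounded and its row moves by $o(1)$. Its goodness is $1+o(1)$ for the hypothesized label and $o(1)$ for the other.

The exceptional events and the unclear test inputs add at most $O(K^{-3})\le1/K$ to the error. **[Q.E.D.]**

### 4.2 Proof of Theorem 2

**Lemma 3.** *Let $|\phi|\le1$ be a fixed function, and let $b$ be an integer with $1\le b\le k/14$. For uniform $V$,*

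$$\mathbb P_V\big(|\mathbb E_x[\phi\chi_V]|>2^{-b}\big)\le2^{-k^2/2}.$$

*Proof.* Let $\mathcal B$ be the set of such $V$, and suppose it is nonempty. We have $\mathbb E[\chi_V\chi_{V'}]=2^{-\operatorname{rank}(V+V')}$, with rank over $\mathbb F_2$. At most $2^{4bk}$ matrices have rank at most $2b$, since each is the product of a $k\times2b$ matrix and a $2b\times k$ matrix.

Average the functions $\pm\chi_V$ over $\mathcal B$, choosing each sign so that the correlation with $\phi$ is positive. Cauchy–Schwarz gives

$$2^{-2b}\le\frac1{|\mathcal B|^2}\sum_{V,V'\in\mathcal B}2^{-\operatorname{rank}(V+V')}\le2^{-2b-1}+\frac{2^{4bk}}{|\mathcal B|}.$$

Hence $|\mathcal B|\le2^{4bk+2b+1}\le2^{7bk}\le2^{k^2/2}$. ∎

Let $\Psi$ consist of the constant 1 and the $k^2$ products $\tilde u_i\tilde u'_j$. By (2), $F$ is a combination of the functions $\chi_{V_s}\psi$ with $\psi\in\Psi$. The absolute values of its coefficients sum to at most 1.

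**The network for (a):**

Every layer carries the constant 1, and layers 1 to 3 carry $a+2$ and all $u_i+1$. The other neurons are as follows.

1. Layer 1 has the set $J$ of neurons $\mathrm{ReLU}(2u'_j-1)=u'_j$.
2. Layer 2 has the set $I$ of neurons $1+(Vu')_i$. The block is $V$, initially 0.
3. Layer 3 has $\mathrm{ReLU}\big(1+(Vu')_i-(k+2)(1-u_i)\big)=u_i(1+(Vu')_i)$. Thus $s=u^\top Vu'+(1-a)/2$ is linear in this layer.
4. Layer 4 has $\mathrm{ReLU}(s-\frac14-ik)$ for $-1\le i\le k$. Thus $s_1=\operatorname{dist}(s-\frac14,2k\mathbb Z)$ is linear in this layer.
5. Layer 5 has $\mathrm{ReLU}(s_1-i)$ for $0\le i<k$. Thus $f=\frac12-\operatorname{dist}(s_1,2\mathbb Z)=\frac12-\operatorname{dist}(s-\frac14,2\mathbb Z)$ is linear in this layer.

Append the two layers of Lemma 2. The depth is 7 and the width is $O(d)$.

When $V$ is a 0/1 matrix, every preactivation has absolute value at least $1/4$. Put $\delta=1/(20k^2)$. If $V$ is entrywise within $\delta$ of $V_t$, no neuron switches relative to $V=V_t$, and

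$$f(x,a)=a\,\chi_{V_t}(x)\Big(\tfrac14+u^\top(V-V_t)u'\Big).\tag{8}$$

**Weight update for (a):**

Let $t<R$. By (8), the main term in (4) for the entry $V[i,j]$ is $\mathbb E[F\chi_{V_t}u_iu'_j]$. Since $\mathbb E[u\tilde u^\top]$ is half the identity matrix, the summand $r=t+1$ of (2) contributes

$$\frac{\epsilon}{4Rk^2}\,(V_{t+1}-V_t)[i,j].$$

The rest is a combination of the numbers $\mathbb E[\chi_{V_t+V_s}\psi u_iu'_j]$ with $s\ne t$, and each $V_t+V_s$ is uniform modulo 2. Take $b=\lfloor k/14\rfloor$. By Lemma 3, all these numbers have absolute value at most $2^{-b}$, except with probability $(R+1)^2(k^2+1)k^22^{-k^2/2}\le2^{-d}$.

Choose $\eta_0=4Rk^2/(\epsilon\theta\mu)$. A gradient step on the block then adds $V_{t+1}-V_t$, with entrywise error at most

$$\frac{4Rk^2}{\epsilon}\big(2^{-b}+O(\mu)\big)\le\frac{\delta}{2R}.$$

The inequality holds for small $c$ and a suitable inverse-polynomial $\mu$.

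It remains to control the other weights. In an inverse-polynomial neighborhood no neuron switches. Since the depth is constant, $G_7$, $\mathcal L_7$ and their first two derivatives are polynomially bounded there. By Lemma 2, the other weights move by at most $\mathrm{poly}(d,R,1/\epsilon)/\Gamma^2$ in $R$ steps. For a large polynomial $\Gamma$, they stay in the neighborhood, and their motion and the gradient errors change each block update by at most $\delta/(2R)$.

By induction, $V$ is within $t\delta/R$ of $V_t$ after $t$ steps. At $t=R$, (8) gives a goodness gap $\Omega(\mu)$ in favor of $\chi_{V_R}(x)$, which the other weights cannot reverse when $\Gamma$ is large. This prediction has error at most $\epsilon$, proving (a).

**The reference run for (b):**

Let $F_\ell$ consist of the terms $r\le\ell$ of the sum in (2), including the factor $\epsilon/R$. It depends only on $V_1,\dots,V_\ell$. By (3) and induction on time, the reference weights of layers $1,\dots,\ell$ depend only on these keys and on independent randomness.

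In particular, at every step the input map $z_{\ell-1}(\cdot,\cdot)$ of layer $\ell$ is independent of $V_\ell,\dots,V_R$. The omitted part $F-F_\ell$ involves only the functions $\chi_{V_s}\psi$ with $s\ge\ell$.

**One row cannot use a new key:**

The rows of layer $\ell$ do depend on $V_\ell$, so we need a bound for all rows at once. Let $n$ be the largest row length, and now put $b=\lceil10\log_2M\rceil$. For small $c$, the hypotheses give $bn\le k^2/16$ and $b\le k/14$.

For $\|w\|\le1$ define

$$\phi_{w,i}(x)=\frac1{2\sqrt M}\sum_aa\,\mathrm{ReLU}\big(w\cdot z_{\ell-1}(x,a)\big)\,z_{\ell-1}(x,a)[i].$$

This is bounded by 1 and is 1-Lipschitz in $w$, because $\|z_{\ell-1}\|\le\sqrt M$ and $|z_{\ell-1}[i]|\le1$. The unit ball has a $2^{-b}$-net of size at most $(3\cdot2^b)^n\le2^{3bn}$.

Conditionally on the map $z_{\ell-1}$, apply Lemma 3 to $\phi_{w,i}\psi$ and $V_s$, for each net point $w$ and each $s\ge\ell$. There are at most $M^6\le2^b$ choices of $(t,\ell,i,\psi,s)$. So outside an event of probability $2^{4bn-k^2/2}\le2^{-k^2/4}$,

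$$|\mathbb E_x[\chi_{V_s}\psi\,\phi_{w,i}]|\le2\cdot2^{-b}$$

for all these choices and all $\|w\|\le1$.

Rows have norm at most $M$. By homogeneity, every correlation in Lemma 1 is at most $4M^{3/2}2^{-b}$ in absolute value outside this event, and at most $2M^{3/2}$ always. Its mean square is therefore at most $20M^32^{-2b}$.

**Final step**

The sum in Lemma 1 has at most $M^4$ terms. The total variation distance is thus at most $3M^{9/2}2^{-b}\le\epsilon/2$.

In the reference run, a network of depth $L<R$ is independent of $V_R$. By Lemma 3, the mean of $|\mathbb E_x[\hat y\chi_{V_R}]|$ is then at most $2^{-b}+2^{-k^2/2}\le\epsilon/2$. In the true run this mean is therefore at most $\epsilon$. By (2), $\mathbb E[y\hat y]\le2\epsilon$, so the expected error is at least $\frac12-\epsilon$. **[Q.E.D.]**

### 4.3 Proof of Theorem 3

Write $\mathbb E_0$ for expectation under the unconditioned Gaussian. The cube $[-d,d]^d$ misses mass at most $2de^{-d^2/2}$. Cauchy–Schwarz then gives, for every $\phi$,

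$$|\mathbb E\phi-\mathbb E_0\phi|\le2^{-d}(\mathbb E_0\phi^2)^{1/2}.\tag{9}$$

We use the Fourier series

$$y=\frac4\pi\sum_{j\ge1\text{ odd}}\frac{(-1)^{(j-1)/2}}j\cos(j\varphi_v).\tag{10}$$

Its partial sums are uniformly bounded, so it may be integrated term by term.

**Lemma 4.** *Let $\mathcal G$ be generated by $x_{m+1},\dots,x_d$ and $r<m$ linear forms of $x$. For all $j\ge1$ and $w\in\mathbb R^{d-1}$,*

$$\big|\mathbb E_0[e^{\mathrm i(jQ+x_dw\cdot\bar x)}\mid\mathcal G]\big|\le(1+j^2)^{-(m-r)/4}\le(2j)^{-(m-r)/4}.$$

*Proof.* Given $\mathcal G$, the remaining randomness is a standard Gaussian vector $g$ in a subspace of $\mathbb R^m$ of dimension at least $m-r$. The phase is $j\|g\|^2/2$ plus an affine function of $g$. In one dimension, $|\mathbb E e^{\mathrm i(jg^2/2+bg)}|=(1+j^2)^{-1/4}e^{-b^2/(2+2j^2)}$. Multiply over coordinates. ∎

**A statistic that reveals $v$:**

Put $S=-\mathbb E[y\,x_d\sin Q(x)\,(1,0,x)]\in\mathbb R^{d+2}$ and $\alpha=\frac2\pi(1+\lambda^2)^{-3/2}$. We claim that

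$$\|S-\alpha\,(0,0,v,0)\|=O(2^{-m/4}).\tag{11}$$

By (9) we may use $\mathbb E_0$. Insert (10) and the identity

$$-2\cos(j\varphi_v)\sin Q=\sin(j\varphi_v-Q)-\sin(j\varphi_v+Q).$$

The first sine for $j=1$ contributes $\frac2\pi\mathbb E_0[x_d\sin(x_dv\cdot\bar x)(1,0,x)]$. Its first and last entries vanish by oddness in $\bar x$. Its $\bar x$ entries equal $\frac2\pi v\,\mathbb E_0[x_d^2e^{-\lambda^2x_d^2/2}]=\alpha v$.

Every other sine has a coefficient $j\pm1\ge2$ on $Q$. Take the inner product with an arbitrary unit vector and apply Lemma 4 with $r=1$. These terms sum to $O(2^{-m/4})$, proving (11).

Lemma 4 with $r=0$ also bounds the Fourier coefficients of the law of $\varphi_v$ modulo $2\pi$ by $(1+j^2)^{-2}$. Under the Gaussian this law therefore has density at most $1/\pi$. With (9),

$$\mathbb P(|\cos\varphi_v|\le\epsilon/4)\le\epsilon/2+2^{-d}\le3\epsilon/4.\tag{12}$$

**Weight update for (a):**

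Let $B=\lambda d^2$. The first layer consists of $1$, $a+2$, the values $x_i+2d$ for $i\le m$ and $i=d$, and a neuron $B+\tau$ with $\tau=w\cdot z_0$. The row of this last neuron is the block, and initially $w=0$.

A piecewise linear function on an interval is a constant plus a linear combination of ReLUs. In layer 2, interpolate the squares of $x_1,\dots,x_m$ and of $x_d\pm\tau$ with mesh $\mu\le1/d$. Since $4x_d\tau=(x_d+\tau)^2-(x_d-\tau)^2$, a linear function of layer 2 approximates $Q+x_d\tau+\pi(1-a)/2$. In layer 3, interpolate the cosine of this approximation with the same mesh.

Each interpolant has error $O(\mu^2)$ in value and $O(\mu)$ in its one-sided slopes. For $|\tau|\le B/2$ we thus obtain, with polynomial width,

$$f=a\cos(Q+x_d\tau)+O(d\mu),\qquad\partial_\tau f=-a\,x_d\sin(Q+x_d\tau)+O(d\mu).$$

Append the two layers of Lemma 2. At $w=0$, (4) gives $-\nabla_w\mathcal L_5=\theta\mu\,(S+O(\mu d^3))$. Take $\eta_0=1/(\theta\mu\alpha)$. By (11), one step produces

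$$\|w-(0,0,v,0)\|\le O\big(\lambda^3(2^{-m/4}+\mu d^3)\big)+\mathrm{poly}(d/\epsilon,1/\mu)/\Gamma^2.$$

Choose the constant $C$ of the theorem large, then $\mu$ inverse-polynomially small, and then $\Gamma$ polynomially large. The new $w$ then gives $|f-a\cos\varphi_v|\le\epsilon/8$ on the cube.

Whenever $|\cos\varphi_v|>\epsilon/4$, the true label wins by a goodness gap $\Omega(\mu\epsilon)$. Near these weights $G_5$ has a polynomial Lipschitz constant. By Lemma 2, the motion of the other weights therefore cannot reverse the gap when $\Gamma$ is large. Now (12) proves (a).

**The dense FF network for (c):**

Read each $x_i$ on a grid of inverse-polynomial mesh. The distribution is regular, because its marginals have bounded density.

Each entry of $S$ is the mean of $y$ times a function of $x$ whose size and Lipschitz constant are polynomial. An SQ learner can estimate it to any inverse-polynomial accuracy by querying binary digits. By (11), the estimate of $S/\alpha$ determines $\varphi_v$ within $\epsilon/8$ on the cube. By (12), the learner has error at most $3\epsilon/4$. Theorem 1(a) with $K\ge4/\epsilon$ proves (c).

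**The first layer does not learn $v$:**

We turn to (b). The first layer evolves without input from the others. Apply Lemma 1 to this layer alone, with $F_1=0$. In the reference run, $W_1$ is independent of $v$.

Each $\phi_{1ji}$ depends on two linear forms of $x$, and Gaussian fourth moments give $(\mathbb E_0\phi_{1ji}^2)^{1/2}\le6M$. By (9), (10) and Lemma 4 with $r=2$,

$$|\mathbb E[y\phi_{1ji}]|\le6M\Big(\frac\pi2\,2^{-(m-2)/4}+2^{-d}\Big)\le18M\,2^{-m/4}.$$

There are at most $M^3$ terms, so the total variation distance is at most

$$9M^{7/2}2^{-m/4}\le9\cdot2^{-m/8}\le\epsilon/2.\tag{13}$$

**A sparse layer erases the label:**

**Lemma 5.** *For any fixed first layer, of any width, let $H=(h_1(x,+1),h_1(x,-1))$ and*

$$J(v,W_1)=\mathbb E_0\Big[\mathbf 1[N\le d-2]\;\big|\mathbb E_0[y\mid H]\big|\Big].$$

*Then $\mathbb E_vJ(v,W_1)\le\epsilon$.*

*Proof.* Fix $x_d$. The preactivations for both labels are affine functions of $\bar x\in\mathbb R^{d-1}$. Let $A$ be the set of positive ones. The points with a given $A$ form a convex cell.

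If $N\le d-2$, then $|A|<2d$, and the functions in $A$ have at most $d-2$ distinct gradients. Fix a unit vector $e_A$ orthogonal to these gradients, and write $\bar x=\bar x^\perp+se_A$ with $\bar x^\perp\perp e_A$.

Condition on $(x_d,A,\bar x^\perp)$, which we call a *fiber*. By Fubini's theorem in each cell, $s$ is a standard Gaussian conditioned on an interval $I$. The code $H$ is constant on the fiber. By Jensen's inequality, it suffices to bound the conditional mean of $y$ on fibers.

*Most fibers are long.* Fix $0<r\le1$. Let $E$ be the set of $\bar x$ with $N\le d-2$ for which some nonpositive preactivation becomes positive within distance $r$.

Keep each preactivation independently with probability $1/(2d)$. Let $\mathcal K$ be the convex set on which all kept ones are nonpositive. For $\bar x\in E$, with probability at least

$$\frac1{2d}\Big(1-\frac1{2d}\Big)^{2d-1}\ge\frac1{2ed},$$

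the point $\bar x$ lies in $\mathcal K$ but the ball of radius $r$ around it does not.

That ball lies in the convex hull of the $2(d-1)$ points obtained by moving $\bar x$ a distance $r\sqrt d$ along a coordinate direction. So one of these points is outside $\mathcal K$. On any line in a given direction, the points of $\mathcal K$ that exit under this move have total length at most $r\sqrt d$. For every $\mathcal K$, the Gaussian mass of all such points is therefore at most $d^{3/2}r$. Averaging over $\mathcal K$ shows that $E$ has mass at most $2ed^{5/2}r$, whatever the width.

Call a fiber *good* if $|x_d|\ge r$, the length of $I$ is at least $2r$, and $I$ meets $[-1/r,1/r]$. A point with $N\le d-2$ lies on a good fiber unless $|x_d|<r$, $\|\bar x\|>1/r$ or $\bar x\in E$. These exceptions have total mass at most

$$r+dr^2+2ed^{5/2}r\le8d^{5/2}r.$$

*The label averages out on a good fiber.* Let $\nu$ be the conditional density of $s$. Its supremum occurs at the point $s_*$ of the closure of $I$ nearest to 0, and $|s_*|\le1/r$. On an adjacent subinterval of length $r$, it is at least $e^{-3/2}$ times this supremum. Hence $\nu\le5/r$.

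On the fiber,

$$\varphi_v=P(s)+x_d\,v\cdot\bar x^\perp+x_d(v\cdot e_A)s,$$

where $P$ does not depend on $v$. So $|\mathbb E_0[e^{\mathrm ij\varphi_v}\mid\text{fiber}]|$ is the modulus of the Fourier transform of $\nu e^{\mathrm ijP}$ at the frequency $jx_d\,v\cdot e_A$.

By Plancherel's theorem, the squared modulus of this transform has integral $2\pi\int\nu^2\le10\pi/r$. A coordinate of a uniform unit vector in $\mathbb R^{d-1}$ has density at most $\sqrt{d/(2\pi)}$. The frequency therefore has density at most $\sqrt{d/(2\pi)}/(j\lambda r)$, and

$$\mathbb E_v\big|\mathbb E_0[e^{\mathrm ij\varphi_v}\mid\text{fiber}]\big|^2\le\frac{13\sqrt d}{j\lambda r^2}.$$

Take square roots and sum in (10), using $\frac4\pi\sqrt{13}\sum_{j\text{ odd}}j^{-3/2}<8$. Adding the exceptional mass gives

$$\mathbb E_vJ\le8d^{5/2}r+\frac{8d^{1/4}}{r\sqrt\lambda}.$$

For $r=d^{-9/8}\lambda^{-1/4}$, the right side is $16d^{11/8}\lambda^{-1/4}\le\epsilon$. ∎

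**Final step**

In the reference run $W_1$ is independent of $v$, so Lemma 5 bounds the mean of $J$ by $\epsilon$. Since $0\le J\le1$, (13) bounds its mean in the true run by $3\epsilon/2$.

Let $\hat y$ be any predictor that sees $x$ only through $H$. The count $N$ is a function of $H$. Splitting according to $N$ and applying (9),

$$\mathbb E[y\hat y]\le\mathbb P(N\ge d-1)+\mathbb EJ+2^{-d}\le\mathbb P(N\ge d-1)+2\epsilon.$$

The expected error is $\frac12(1-\mathbb E[y\hat y])$, which proves (b). **[Q.E.D.]**
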